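\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\Ob{\overline{\Omega}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\Bb{\overline{B}}
\def\vt{\vartheta}
\newcommand{\s}{\sigma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title[Optimal regions without a one-dimensional skeleton]{Optimal low-congestion regions without a one-dimensional skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

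\begin{document}

\begin{abstract}
We consider the design of a low-congestion region which has to be the $r$-neighbourhood of a closed set $\Sigma$ and is paid for by volume. Buttazzo, Carlier and Guarino Lo Bianco proved that in the plane there is an optimal $\Sigma$ of finite length, and conjectured the same in every dimension. We show that this fails for every $d\ge3$. For congestion functions $a|\s|^2$ and $b|\s|^2$ with $0<a<b$, and any bounded Lipschitz domain containing a closed ball of radius $r$, we construct a smooth source for which the optimal region is unique and every optimal $\Sigma$ contains a closed hypersurface. For this source, the best connected network of length $L$ misses the optimal cost by an amount of exact order $L^{-4/(d-2)}$. We also prove a sharp perimeter bound for neighbourhoods of connected compact sets.
\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

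A road cannot be made arbitrarily narrow. A planner who wants to relieve traffic by improving part of a city must therefore choose among regions with a minimal width, and one may expect the best of them to be a thickened system of lines. We ask here whether this is so.

We use the stationary model of congested transport (see \cite{cjs}) in the form given by Buttazzo, Carlier and Guarino Lo Bianco \cite{bcg}. Let $\O\subset\R^d$ be a bounded Lipschitz domain and let $f=f^+-f^-$ be the difference between supply and demand, of total mass zero. The set $\Gamma_f$ of admissible fluxes consists of the weak solutions of
$$-\dive\s=f\hbox{ in }\O,\qquad\s\cdot n=0\hbox{ on }\partial\O.$$
Given convex congestion functions $H_1\le H_2$ and a price $k>0$ per unit volume, the total cost of a low-congestion region $C$ is
\be\label{cost}
J(C)=\min_{\s\in\Gamma_f}\Big\{\int_CH_1(\s)\,dx+\int_{\O\setminus C}H_2(\s)\,dx\Big\}+k|C|.
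\ee
For a fixed $r>0$, we call a region {\it admissible} if it has the form
$$C_{\Sigma,r}=\Sigma^r\cap\Ob,\qquad\Sigma^r=\{x\in\R^d\ :\ \dist(x,\Sigma)\le r\},$$
for some closed, possibly empty, set $\Sigma\subset\Ob$. We call $\Sigma$ a {\it skeleton} of the region. A region and its skeletons are {\it optimal} if the region minimizes $J$ among all admissible ones. The problem posed in \cite[Section 4]{bcg} allows only one-dimensional skeletons:
\be\label{pb}
\min\big\{J(C_{\Sigma,r})\ :\ \Sigma\subset\Ob\hbox{ closed},\ \HH^1(\Sigma)<+\infty\big\}.
\ee

For $d=2$, existence for \eqref{pb} is \cite[Proposition 4.1]{bcg}. In Remark 4.2 of that paper the authors note that in higher dimension their argument gives a skeleton with $\HH^{d-1}(\Sigma)<+\infty$, and they conjecture that \eqref{pb} itself is solvable in every dimension. We know of no later result on this question. Planar networks of zero width were studied further in \cite{abgo}. Without any constraint on the width, the quadratic case of \eqref{cost} is a classical two-phase design problem, for which we refer to \cite{mt,cd}.

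We disprove the conjecture for every $d\ge3$ and show that the exponent $d-1$ cannot be lowered at all. If $f$ may charge a hypersurface, a counterexample is easy (Remark \ref{rough}), so the real question is whether regular data restore existence. There is a reason to think that they might. For quadratic congestion and smooth $f$, we prove in Section \ref{sinst} that a smooth compact region inside $\O$ which is a union of balls of some radius $r'>r$ is never optimal, because a small dent or corrugation lowers its cost. In particular, a large ball is never a counterexample for such data.

Our main result, Theorem \ref{main}, shows that the conjecture nevertheless fails in this setting. Let $H_1=a|\s|^2$ and $H_2=b|\s|^2$ with $0<a<b$, and let $\O$ contain a closed ball of radius $r$. We construct $f\in C_c^\infty(\O)$ and a convex body $K$ with nonempty interior such that $K^r$ is the only optimal region, and every optimal skeleton contains $\partial K$. For small $k$, one can take $f^\pm$ to be smooth probability densities. The flux is tangent to the boundary of $K^r$ except on two small discs. These discs lie on spheres of radius exactly $r$, where the constraint rules out small corrugations.

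In Section \ref{snet} we show that, for the same data, the best connected skeleton of length at most $L$ has an excess cost of exact order $L^{-4/(d-2)}$. The source in Theorem \ref{main} is specially constructed, and we do not know whether non-existence holds on an open set of smooth sources when the congestion is quadratic. In Section \ref{sopen} we show that it does for a suitable pair of smooth, uniformly convex congestion functions on a ball. Finally, the existence proof in \cite{bcg} rests on the inequality $\per(\Sigma^r)\le\frac dr|\Sigma^r|$. In Appendix \ref{Aa} we find its sharp form for connected $\Sigma$, where the leading constant is $d-1$.

\section{Quadratic congestion and instability of wide regions}\label{sinst}

Throughout the paper the congestion functions have quadratic growth. Then
\be\label{finite}
\inf\{J(C_{\Sigma,r})\ :\ \Sigma\hbox{ finite}\}=\inf\{J(C)\ :\ C\hbox{ admissible}\}.
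\ee
Indeed, let $\Sigma_j\subset\Sigma$ be increasing finite sets with dense union. Since $\{\dist(\cdot,\Sigma)=r\}$ is Lebesgue negligible, $|C_{\Sigma,r}\setminus C_{\Sigma_j,r}|\to0$, and it suffices to use the same flux for all these regions. Thus every solution of \eqref{pb} is an optimal skeleton.

In this section and the next two we take
\be\label{quad}
H_1(\s)=a|\s|^2,\qquad H_2(\s)=b|\s|^2,\qquad0<a<b.
\ee
Set $\kappa=b/a$ and $\lambda^2=k/(b(\kappa-1))$. The substitution $\s(x)=\lambda\tilde\s(x/r)$, $f(x)=\lambda r^{-1}\tilde f(x/r)$ changes $J$ by a constant factor. In the proofs we may therefore assume
\be\label{norm}
r=1,\qquad H_1(\s)=|\s|^2/\kappa,\qquad H_2(\s)=|\s|^2,\qquad k=\kappa-1.
\ee
We write $\gamma_C=1+(\kappa-1)1_C$ and $\mu=1-1/\kappa$. We fix a cut-off $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. The letters $c$ and $M$ denote positive constants which may change from line to line.

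If $f$ belongs to the dual of $H^1(\O)$ and $\langle f,1\rangle=0$, duality gives
\be\label{dual}
J(C)=\max_{v\in H^1(\O)}\Big\{2\langle f,v\rangle-\int_\O\gamma_C|\nabla v|^2\,dx\Big\}+(\kappa-1)|C|.
\ee
We call a maximizer $u$ the {\it potential} of $C$. It is characterized, up to a constant, by $\gamma_C\nabla u\in\Gamma_f$, and $\gamma_C\nabla u$ is the optimal flux.

\begin{lem}\label{compare}
Assume \eqref{norm}. Let $C,D\subset\Ob$ be measurable, let $u$ be the potential of $D$, and let $\s=\gamma_D\nabla u$. For $v\in H^1(\O)$ set
$$I_v=(\kappa-1)(1_C-1_D)(1-|\nabla v|^2)-\gamma_D|\nabla(v-u)|^2.$$
Then
\be\label{low}
J(C)-J(D)=\max_{v\in H^1(\O)}\int_\O I_v\,dx.
\ee
Moreover, for every divergence-free $\tau\in C_c^\infty(\O;\R^d)$,
\be\label{up}
J(C)-J(D)\le\int_\O|\tau|^2\,dx+\int_\O(1_C-1_D)\big(\kappa-1-\mu|\s+\tau|^2\big)\,dx.
\ee
\end{lem}

\begin{proof}
For the region $D$, the expression in braces in \eqref{dual} equals its maximum minus $\int\gamma_D|\nabla(v-u)|^2$. Since $\gamma_C-\gamma_D=(\kappa-1)(1_C-1_D)$, we get \eqref{low}. For \eqref{up}, use the flux $\s+\tau$ for $C$, and note that $\gamma_C^{-1}-\gamma_D^{-1}=-\mu(1_C-1_D)$ and $\int\gamma_D^{-1}\s\cdot\tau=\int\nabla u\cdot\tau=0$.
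\end{proof}

\begin{oss}\label{rough}
The choice $v=u$ gives the classical sufficient condition of two-phase design \cite{mt}: if $|\nabla u|>1$ in $D$ and $|\nabla u|<1$ outside, then $D$ is the only minimizer of $J$. Let $D\subset\O$ be a closed ball of radius larger than $1$, and take $u=2\dist(\cdot,\R^d\setminus D)$ and $f=-\dive(\gamma_D\nabla u)$. Every skeleton of $D$ contains a sphere, so \eqref{pb} has no solution if $d\ge3$. Here, however, $f$ is a measure which charges $\partial D$. The next result shows that no smooth source makes this region optimal.
\end{oss}

We use the following fact. Let $D$ be a compact union of closed balls of radius $r'>r$, and let $\Phi$ be a diffeomorphism of $\R^d$ with $\Phi(D)\subset\O$. Then
\be\label{roll}
\Phi(D)\hbox{ is admissible if }\|\Phi-{\rm id}\|_{C^2}\hbox{ is small enough.}
\ee
Indeed, the image of each ball is then a convex body with principal curvatures at most $1/r$. By Blaschke's rolling theorem \cite[Section 3.2]{sch}, such a body is a union of closed balls of radius $r$.

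\begin{prop}\label{inst}
Assume \eqref{quad} and $d\ge2$, and let $f\in C^\infty(\Ob)$ have zero mean. Let $D\subset\O$ be a nonempty compact set with smooth boundary which is a union of closed balls of radius $r'>r$. Then $D$ is not optimal.
\end{prop}

\begin{proof}
The potential $u$ of $D$ solves a transmission problem with smooth data, so it is smooth up to $\partial D$ from each side \cite[Chapter 4]{mcl}. Place the origin at a maximum point of $u$ on $\partial D$. Choose coordinates so that $D=\{x_d\le g(x')\}$ in a cylinder $\{|x'|,|x_d|<\delta\}$, with $g(0)=0$ and $\nabla g(0)=0$.

The normal component of $\s$ is continuous across $\partial D$, and its tangential components vanish at the origin. Let $q(x')$ be the value of $\s\cdot n$ at $(x',g(x'))$. On both sides of $\partial D$ we have
$$\s(x)=q(0)e_d+O(|x|),\qquad|\s(x)|^2=q(x')^2+O\big(|x'|^2+|x_d-g(x')|\big).$$

Given $\psi\in C_c^\infty(\R^{d-1})$, let $C_h$ be the image of $D$ under
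$$x\mapsto x+\eta h^2\psi(x'/h)\chi(x_d/\delta)e_d.$$
By \eqref{roll} we can fix $\eta>0$ so that $C_h$ is admissible for all small $h$. In the cylinder, $C_h$ is the subgraph of $g+\eta h^2\psi(\cdot/h)$.

If $q(0)=0$, take $\psi\le0$ not identically zero and $\tau=0$. The right-hand side of \eqref{up} is then negative for small $h$.

If $q(0)\ne0$, take $\psi=\Delta\phi$ with $\phi\in C_c^\infty(\R^{d-1})$ radial and nonzero. For $\lambda\in\R$ consider the divergence-free field
$$\tau(x)=\lambda hV(x/h),\qquad V(x)=\big(-\chi'(x_d)\nabla\phi(x'),\ \chi(x_d)\psi(x')\big).$$
The set $C_h\triangle D$ has measure $O(h^{d+1})$, and on it
$$|\s+\tau|^2=q(x')^2+2\lambda hq(0)\psi(x'/h)+O(h^2).$$
Since $\psi$ is orthogonal to affine functions, \eqref{up} gives
$$J(C_h)-J(D)\le h^{d+2}\Big(\lambda^2\int|V|^2-2\mu\eta\lambda q(0)\int\psi^2\Big)+O(h^{d+3}).$$
We choose $\lambda$ small with the sign of $q(0)$, and then $h$ small.
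\end{proof}

The second case is the mechanism familiar from the normal-field instability of a ferrofluid surface \cite{cr}.

\section{An optimal region with a $(d-1)$-dimensional skeleton}\label{smain}

In this section we construct the counterexample. Fix a smooth function $R\ge0$ on $[0,\pi]$ which is not identically zero, is symmetric about $\pi/2$, and is supported in $(\pi/3,2\pi/3)$. For a unit vector $\nu=(\omega\sin\vt,\cos\vt)$, with $\omega\in S^{d-2}$ and $\vt\in[0,\pi]$, set
$$\xi(\nu)=\Big(\omega\int_0^\vt R(\beta)\cos\beta\,d\beta,\ \int_\vt^{\pi/2}R(\beta)\sin\beta\,d\beta\Big).$$
The smooth map $\xi$ parametrizes, by the outer normal, the boundary of a strictly convex body of revolution $K$ whose meridians have radius of curvature $R$. We call $K$, or any translate of it, a {\it spindle}. It has nonempty interior. It also has two conical tips, because $\xi$ is constant on $\{\vt\le\pi/3\}$ and on $\{\vt\ge2\pi/3\}$. Spindles can be arbitrarily small, so every $\O$ containing a closed ball of radius $r$ contains $K^r$ for some spindle $K$.

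\begin{teo}\label{main}
Assume \eqref{quad} and $d\ge3$. Let $k,r>0$, and let $K$ be a spindle with $D:=K^r\subset\O$. There exist $f\in C_c^\infty(\O)$ with zero mean and $c>0$ such that
\be\label{coercive}
J(C)\ge J(D)+c\int_{C\triangle D}\dist(x,\partial D)\,dx\qquad\hbox{for every admissible }C.
\ee
Every optimal skeleton satisfies $\partial K\subset\Sigma\subset K$. Consequently \eqref{pb} has no solution, and the same holds if $\HH^1$ is replaced by $\HH^\alpha$ for any $0\le\alpha<d-1$.
\end{teo}

We assume \eqref{norm}. Every $x\notin K$ can be written uniquely as $x=\xi(\nu)+\rho\nu$, where $\rho=\dist(x,K)$, and $(\rho,\nu)$ depends smoothly on $x$. In these coordinates
$$\nabla\rho=\nu,\qquad\nabla\vt\cdot\nu=0,\qquad|\nabla\vt|=\frac1{\rho+R(\vt)}.$$
Let $t$ be the signed distance from $\partial D$, negative inside. Outside $K$ we have $t=\rho-1$. Fix $\delta\in(0,1/4)$ with $\{t\le2\delta\}\subset\O$, and set
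$$\NN=K\cup\{|t|\le\delta\},\qquad\bar\vt=\min\{\vt,\pi-\vt\},\qquad T_s=\{x\notin K\ :\ \bar\vt<s\}.$$
For $s\le\pi/3$, the set $T_s$ consists of two cones issuing from the tips. In each of them $(\rho,\nu)$ are ordinary polar coordinates. Finally, put
$$A(C)=\int_{C\triangle D}|t|\,dx.$$
In this section constants do not depend on $C$ or on $s$, unless they carry the subscript $s$.

The first lemma expresses the rigidity of the spherical parts of $\partial D$. There the integral quantity $A(C)$ controls the boundary of $C$ in the Lipschitz norm.

\begin{lem}\label{geom}
There exist $\eps_0,M_0>0$ with the following property. Let $C=C_{\Sigma,1}$ and $\eps=A(C)^{1/2}\le\eps_0$. Then $C\triangle D\subset\NN$, and
\be\label{graph}
C\cap T_{\pi/6}=\{x\in T_{\pi/6}\ :\ t\le\psi(\nu)\}
\ee
for a Lipschitz function $\psi$ with $|\psi|+|\nabla\psi|\le M_0\eps$. If $\eps=0$, then $\partial K\subset\Sigma\subset K$.
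\end{lem}

\begin{proof}
For $y\in\Ob$ let
$$\ell(y)=\int_{(B_1(y)\cap\O)\setminus D}|t|\,dx.$$
This function is continuous, and $\ell\le\eps^2$ on $\Sigma$. It is positive outside $K$. This is clear if $y\notin D$. If $y=\xi(\nu)+\rho\nu$ with $0<\rho\le1$, it holds because the open ball $B_1(y)$ contains the point $\xi(\nu)+\nu\in\partial D$.

Suppose that $A(C_{\Sigma_j,1})\to0$, and let $\Sigma_\infty$ be the Hausdorff limit of a subsequence. Then $\ell=0$ on $\Sigma_\infty$, so $\Sigma_\infty\subset K$. Also $D\subset\Sigma_\infty^1$, since otherwise the regions would eventually miss a fixed open subset of $D$. The only point of $K$ within distance $1$ of $\xi(\nu)+\nu$ is $\xi(\nu)$. Hence $\partial K\subset\Sigma_\infty$.

Applied to a constant sequence, this proves the last assertion. It also shows that, for $\eps_0$ small, $\Sigma\subset K^\delta$ and $\partial K\subset\Sigma^\delta$. These inclusions give
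$$\{0<\rho\le1-\delta\}\subset C=\Sigma^1\subset\{\rho\le1+\delta\},$$
and so $C\triangle D\subset\NN$.

We prove \eqref{graph} in the upper cone, placing the origin at the upper tip. The lower cone is treated in the same way. Let $V$ be the closed cone of vectors making an angle at most $3\pi/4$ with $e_d$. For $y\in V\setminus\{0\}$ there is a unit vector at angle at most $7\pi/24$ from $e_d$ and at most $11\pi/24$ from $y$. Let $U_y$ be the spherical cap of radius $\pi/48$ around it. Then
$$\vt<\pi/3\quad\hbox{and}\quad y\cdot\nu\ge c_1|y|\qquad\hbox{for }\nu\in U_y,$$
where $c_1=\sin(\pi/48)$. In particular $y\notin K$. If $|y|$ is small, expanding $|\rho\nu-y|^2$ shows that
$$\{\rho\nu\ :\ \nu\in U_y,\ 1<\rho<1+c_1|y|/2\}\subset(B_1(y)\cap\O)\setminus D,$$
so $\ell(y)\ge c|y|^2$. By continuity and positivity of $\ell$, this bound holds on all of $V\cap\Ob$ with a smaller $c$. Therefore $|y|\le M_1\eps$ for every $y\in\Sigma\cap V$, with a constant $M_1$.

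If $y\notin V$ and $\vt<\pi/6$, then $y\cdot\nu\le-|y|\sin(\pi/12)\le-|y|/4$. Since $\rho\nu\in\Bb_1(y)$ implies $\rho\le1+y\cdot\nu$, we get
\be\label{far}
\Bb_1(y)\cap\{\vt<\pi/6\}\subset\{\rho\le1-|y|/4\}\qquad\hbox{if }y\in\Sigma,\ |y|>M_1\eps.
\ee
Let $\lambda=\min\{1,\dist(0,\Sigma)\}$. If $\lambda>M_1\eps$, then by \eqref{far} the region $C$ misses $\{\vt<\pi/6,\ 1-\lambda/4<\rho<1\}$, whence $\eps^2\ge c\lambda^2$. So in all cases $\lambda\le M_2\eps$, with a constant $M_2\ge M_1$.

Take $\eps_0\le1/(8M_2)$. Then some unit ball centred on $\Sigma\cap\Bb_{M_2\eps}(0)$ contains $\Bb_{1-M_2\eps}(0)$. By \eqref{far}, the centres with $|y|>4M_2\eps$ add nothing to it in the cone. For $|y|\le1/2$, the ball $\Bb_1(y)$ is given in polar coordinates by
$$\rho\le\rho_y(\nu):=y\cdot\nu+\sqrt{1-|y|^2+(y\cdot\nu)^2},$$
and $|\rho_y-1|+|\nabla\rho_y|\le M|y|$. The function
$$\psi=\max\{\rho_y-1\ :\ y\in\Sigma,\ |y|\le4M_2\eps\}$$
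has the required properties.
\end{proof}

We next construct the potential, and obtain $f$ from it. Fix a smooth function $\beta:\R\to[0,\pi/2]$ equal to $0$ on $(-\infty,1/2]$ and to $\pi/2$ on $[1,\infty)$. For $s\in(0,\delta)$ set
$$q(\nu)=\sqrt\kappa\,\cos\beta(\bar\vt/s),\qquad\zeta=q(\nu)\chi(t/s).$$
The function $q$ will be the normal flux through $\partial D$. The function $\zeta$ is smooth and vanishes outside $T_s\cap\{|t|<s\}$. It satisfies $|\zeta|\le M$ and $|\nabla\zeta|\le M/s$.

\begin{lem}\label{potential}
For every $s\in(0,\delta)$ there is $f\in C_c^\infty(\O)$ with zero mean for which the potential $u$ of $D$ has the following properties, with constants $c_0,M>0$ independent of $s$.
\begin{itemize}
\item[(a)] $(1-|\nabla u|^2)\sign t\ge c_0|t|$ a.e.\ in $\NN\setminus T_s$.
\item[(b)] $\int_\O\big(c_0|t|-(1-|\nabla u|^2)\sign t\big)_+\,dx\le Ms$.
\item[(c)] In $\NN\cap T_s$ we have $|\nabla u|\le M$. There, for $|t|\le s/2$,
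$$\big|\nabla u-X-\gamma_D^{-1}q\,\nu\big|\le M|t|/s,$$
where $X=X(\nu)$ is orthogonal to $\nu$ and $|X|^2=1-q^2/\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
{\it Step 1: a Lipschitz model.} Set
$$u_0=\int_{\pi/2}^\vt(1+R)\quad\hbox{on }\{\rho\ge1/2\},\qquad u_0=2x_d\quad\hbox{on }\{\rho\le1/4\}.$$
In the remaining ring, take any Lipschitz extension and add a large multiple of the distance from the complement of the ring. We can thus arrange $|\nabla u_0|\ge2$ a.e.\ on $\{\rho<1/2\}$. On $\{\rho>1/2\}$ we have $|\nabla u_0|=(1+R)/(\rho+R)$. Hence, for some $c_0>0$,
\be\label{model}
(1-|\nabla u_0|^2)\sign t\ge2c_0|t|\qquad\hbox{a.e.\ in }\O.
\ee

{\it Step 2: the poles.} Near $\partial D$, the function $u_0$ is singular only on the axis. Define $\varphi$ by
$$\varphi(\pi/2)=0,\qquad\varphi'(\vt)=(1+R(\vt))\sin\beta(\bar\vt/s).$$
On $\{|t|<2\delta\}$ consider the smooth functions
$$u^-=\varphi(\vt)+\zeta t/\kappa,\qquad u^+=\varphi(\vt)+\zeta t.$$
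They coincide with $u_0$ outside $T_s$, and they satisfy $|\nabla u^\pm|\le M$ and $|\nabla^2u^\pm|\le M/s$. On $\partial D$,
\be\label{trans}
u^-=u^+,\qquad\kappa\,\partial_tu^-=\partial_tu^+=q.
\ee

{\it Step 3: matching the derivatives of the source.} We look for a smooth function $W$ near $\partial D$ such that $W=\partial_tW=0$ on $\partial D$ and
\be\label{flat}
\Delta(u^++W)-\kappa\Delta u^-\hbox{ vanishes to infinite order on }\partial D.
\ee
In the coordinates $(t,\nu)$, the Laplacian is the sum of $\partial_t^2$, a smooth multiple of $\partial_t$, and a tangential operator. So \eqref{flat} determines recursively the coefficients of a formal series $\sum_{j\ge2}w_j(\nu)t^j$. Borel's lemma gives a smooth $W$ with this Taylor series. Note that $2w_2=\kappa\Delta u^--\Delta u^+$ on $\partial D$, so $|w_2|\le M/s$.

Let $w=W\chi(t/s')$, where $s'\in(0,s)$ is small depending on $s$. Write $\nabla^\top$ for the part of the gradient orthogonal to $\nu$. For $t\ge0$ we have
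$$|\nabla w|\le Mt/s,\qquad|\nabla^\top w|\le M_st^2,$$
with $M_s$ independent of $s'$. Outside $T_s$ the vector $\nabla u^+=\nabla u_0$ is orthogonal to $\nu$. Reducing $s'$ if necessary, we get there
\be\label{corr}
\big||\nabla(u^++w)|^2-|\nabla u_0|^2\big|\le M_st^21_{\{t<s'\}}\le c_0t\qquad\hbox{for }t\ge0.
\ee
Define $u_1=u^-$ for $-2\delta<t\le0$, $u_1=u^++w$ for $0<t<2\delta$, and $u_1=u_0$ on $\{\rho<1/4\}$.

{\it Step 4: the rest of $\O$.} Consider the $H^1$ solutions of the homogeneous Neumann problems $-\Delta v=g$, where $g\in C_c^\infty(\O)$ has zero mean. They are smooth inside $\O$, and they are dense in $H^1(\O)$. Indeed, they include the constants, and if $\int\nabla z\cdot\nabla v=0$ for all of them, then $\int gz=0$ for all such $g$, so $z$ is constant. Choose one of them, $u_2$, with $\|u_2-u_0\|_{H^1(\O)}\le s$.

Fix a smooth cut-off $\eta$, equal to $1$ on $\NN$ and supported in $\{|t|<2\delta\}\cup\{\rho<1/4\}$. Set
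$$u=\eta u_1+(1-\eta)u_2.$$
This function is smooth on each side of $\partial D$, satisfies the transmission conditions by \eqref{trans}, and equals $u_2$ near $\partial\O$. Hence $\gamma_D\nabla u\in\Gamma_f$, where $f=-\gamma_D\Delta u$ off $\partial D$. By \eqref{flat}, $f\in C_c^\infty(\O)$. Testing with a constant shows that $f$ has zero mean.

Property (a) follows from \eqref{model} and \eqref{corr}. Property (c) follows by differentiating $u^\pm$, with $X=\sin\beta(\bar\vt/s)\,\partial_\vt\nu$. The integrand in (b) vanishes on $\NN\setminus T_s$. It is bounded on $\NN\cap T_s$, a set of measure at most $Ms^{d-1}$. On $\O\setminus\NN$ it is at most $\big||\nabla u|^2-|\nabla u_0|^2\big|$, and
$$\|\nabla u-\nabla u_0\|_{L^2(\O\setminus\NN)}\le M\big(s^{(d-1)/2}+s\big)\le Ms.$$
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $f$ and $u$ from Lemma \ref{potential}, with $s$ to be chosen. Let $C$ be admissible and $\eps=A(C)^{1/2}$. We use \eqref{low}, noting that $1_C-1_D=\sign t$ a.e.\ on $C\triangle D$.

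If $\eps>\eps_0$, the choice $v=u$ and property (b) give
\be\label{case1}
J(C)-J(D)\ge(\kappa-1)(c_0\eps^2-Ms)\ge(\kappa-1)\big(c_0-Ms\eps_0^{-2}\big)\eps^2.
\ee

Now let $\eps\le\eps_0$, and let $\psi$ be given by Lemma \ref{geom}. The set $S=(C\triangle D)\cap T_s$ satisfies
\be\label{layer}
S\subset\NN,\qquad|t|\le M_0\eps\hbox{ on }S,\qquad|S|\le Ms^{d-1}\eps.
\ee
We claim that there is $v\in H^1(\O)$, equal to $u$ outside $T_s$, such that
\be\label{claim}
\int_{T_s\cap\O}I_v\,dx\ge-Ms^{d-2}\eps^2.
\ee

If $M_0\eps>s/2$, take $v=u$. By (c) and \eqref{layer}, the integral is at least $-Ms^{d-1}\eps$. This gives \eqref{claim} because $s<2M_0\eps$.

If $M_0\eps\le s/2$, we move the jump of $\nabla u$ from $\partial D$ to $\partial C$ by taking
$$v=u+\mu\zeta\big[(t-\psi)_+-t_+\big].$$
Outside $S$ the bracket equals $0$ or $-\psi$. There $I_v\ge-M(\eps/s)^2$, and $I_v$ vanishes off the support of $\zeta$, which has measure at most $Ms^d$. So the integral over $(T_s\cap\O)\setminus S$ is at least $-Ms^{d-2}\eps^2$.

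On $S$ we have $\zeta=q$, and by (c) the following identities hold up to errors $O(\eps/s)$. Where $0<t<\psi$,
\begin{gather*}
\nabla(v-u)=-\mu q\nu,\qquad\nabla v=X+\frac q\kappa\nu,\\
I_v=(\kappa-1)\Big(\frac{q^2}\kappa-\frac{q^2}{\kappa^2}\Big)-\mu^2q^2=0.
\end{gather*}
Where $\psi<t<0$,
\begin{gather*}
\nabla(v-u)=\mu q\nu,\qquad\nabla v=X+q\nu,\\
I_v=(\kappa-1)\Big(q^2-\frac{q^2}\kappa\Big)-\kappa\mu^2q^2=0.
\end{gather*}
Thus $\int_SI_v\ge-M(\eps/s)|S|\ge-Ms^{d-2}\eps^2$, and \eqref{claim} is proved.

Outside $T_s$ we use (a) and the inclusion $C\triangle D\subset\NN$. Since $\int_S|t|\le Ms^{d-1}\eps^2$, we obtain
\be\label{case2}
J(C)-J(D)\ge\big((\kappa-1)c_0-Ms^{d-1}-Ms^{d-2}\big)\eps^2.
\ee
Since $d\ge3$, the coefficients in \eqref{case1} and \eqref{case2} are positive for small $s$. This proves \eqref{coercive}.

An optimal region therefore has $A(C)=0$, and its skeletons satisfy $\partial K\subset\Sigma\subset K$ by Lemma \ref{geom}. As $\HH^{d-1}(\partial K)>0$, the last assertion follows from \eqref{finite}.
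\end{proof}

\begin{oss}\label{prob}
In \cite{bcg} the measures $f^\pm$ are probabilities. By the scaling leading to \eqref{norm}, our source is proportional to $\sqrt k$ when the other data are fixed. Let $g\in C_c^\infty(\O)$ be a probability density which is positive on the support of $f$. For all small $k$, the functions $f^\pm=g\pm f/2$ are smooth probability densities with difference $f$.
\end{oss}

\section{Approximation by connected networks}\label{snet}

In this section we determine how close a network of given length can come to the optimum. Set
$$J_L=\inf\big\{J(C_{\Sigma,r})\ :\ \Sigma\subset\Ob\hbox{ closed and connected},\ \HH^1(\Sigma)\le L\big\}.$$

\begin{teo}\label{rate}
Under the assumptions of Theorem \ref{main}, let $f$ be the source constructed in its proof. There exist $c,M>0$ such that, for all large $L$,
$$c\,L^{-4/(d-2)}\le J_L-J(D)\le M\,L^{-4/(d-2)}.$$
\end{teo}

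\begin{proof}
{\it Lower bound.} Let $\Sigma$ be a competitor and $C=C_{\Sigma,1}$. Fix a band $P=\{\vt_1\le\vt\le\vt_2\}\subset S^{d-1}$, with $\vt_1<\vt_2$, on which $R>0$. For small $h>0$ let
$$G=\{\nu\in P\ :\ \dist(\xi(\nu),\Sigma)\ge2h\}.$$
The map $(\rho,\nu)\mapsto\xi(\nu)+\rho\nu$ sends $(0,h)\times(P\setminus G)$ into $\Sigma^{3h}$, and its Jacobian is bounded below there. By the tube estimate \eqref{tube},
$$h\,\HH^{d-1}(P\setminus G)\le M(h^d+h^{d-1}L).$$
We take $h=\eta L^{-1/(d-2)}$ with a small fixed $\eta$, so that $\HH^{d-1}(G)\ge\HH^{d-1}(P)/2$. We claim that
\be\label{local}
\int_{(C\triangle D)\cap B_{Mh}(\xi(\nu)+\nu)}|t|\,dx\ge ch^{d+3}\qquad\hbox{for every }\nu\in G.
\ee

Let $\Lambda\ge1$ be a Lipschitz constant for $\xi$, and consider
$$Q=\big\{\xi(\nu')+(1+t)\nu'\ :\ |\nu'-\nu|\le h/\Lambda,\ -h^2/20<t<0\big\}.$$
If $C$ misses $Q$, then \eqref{local} is immediate. Otherwise there are $y\in\Sigma$ and $x\in Q\cap\Bb_1(y)$. Let $\nu'$ be the normal coordinate of $x$ and put $p=\xi(\nu')+\nu'$. The set $D$ lies below the hyperplane through $p$ orthogonal to $\nu'$. The top $y+\nu'$ of the ball is at height $m=(y+\nu'-p)\cdot\nu'$ above this hyperplane. Since $|y-p|\le1+h^2/20$,
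$$h^2\le|y-\xi(\nu')|^2=|y+\nu'-p|^2=2m+|y-p|^2-1\le2m+h^2/5.$$
Hence $h^2/4\le m\le3$ and $|y+\nu'-p|^2\le3m$.

The part of $\Bb_1(y)$ at height at least $m/2$ is thus contained in $B_{3\sqrt m}(p)$, and its volume is at least $cm^{(d+1)/2}$. Apply to it the homothety with centre $x$ and ratio $h/(2\sqrt m)\le1$. The image lies in $\Bb_1(y)\cap B_{2h}(x)\subset C$ and has volume at least $ch^{d+1}$. Its points have height at least
$$\frac{h\sqrt m}4-\frac{h^2}{20}\ge\frac{h^2}{20},$$
so $t\ge h^2/20$ on it. This proves \eqref{local}.

A given point belongs to $B_{Mh}(\xi(\nu)+\nu)$ only for a set of $\nu$ of measure $O(h^{d-1})$. Integrating \eqref{local} over $G$ gives $A(C)\ge ch^4$, and \eqref{coercive} yields the lower bound.

{\it Upper bound.} Let $Y\subset S^{d-2}$ have at most $Mh^{2-d}$ points and lie within distance $h$ of every point of $S^{d-2}$. Let $\Sigma_h$ be the union of the axis of $K$ and of the meridians of $\partial K$ with $\omega\in Y$. Fix also a polygonal path $\Sigma_0$ in the interior of $K$ which meets the axis and satisfies $K\subset\Sigma_0^{1/2}$. Then
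$$\{\rho\le1/2\}\subset\Sigma_0^1\subset\{\rho\le1-c\}.$$
The set $\Sigma=\Sigma_0\cup\Sigma_h$ is connected and has length at most $Mh^{2-d}$. It is enough to prove that $C=\Sigma^1\subset D$ satisfies $J(C)-J(D)\le Mh^4$ for small $h$.

Set $\epsilon=\epsilon(\omega)=1-\max_{\omega'\in Y}\omega\cdot\omega'\in[0,h^2]$. Let $x=(p\omega,x_d)$ with $p\ge0$ and $1/2\le\rho\le2$. Projecting $x$ on the plane of the nearest meridian, we find
$$\dist(x,\Sigma_h)^2=\dist\big(((1-\epsilon)p\omega,x_d),K\big)^2+(2\epsilon-\epsilon^2)p^2.$$
The right-hand side is a smooth function of $(\rho,\vt,\epsilon)$, equal to $\rho^2$ when $\epsilon=0$. By the implicit function theorem,
$$E:=D\setminus C=\big\{1-\Psi(\vt,\epsilon(\omega))<\rho\le1\big\},$$
where $\Psi$ is smooth, does not depend on $h$, and vanishes for $\epsilon=0$. Hence $|\Psi|+|\partial_\vt\Psi|\le Mh^2$. Moreover $\Psi=0$ for $\bar\vt\le\pi/3$, because the tips belong to $\Sigma_h$.

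On $E$ we therefore have $u=u_0$ and $0\le|\nabla u|^2-1\le Mh^2$. Also $|E|\le Mh^2$. For $v=u+g$ this gives
\be\label{upv}
\int_\O I_v\,dx\le Mh^4+2(\kappa-1)\int_E\nabla u\cdot\nabla g\,dx-\int_\O|\nabla g|^2\,dx.
\ee
We may assume that $g$ is smooth and has zero mean. Since $u$ depends only on $\vt$ in $E$,
$$\int_E\nabla u\cdot\nabla g\,dx=\int_{S^{d-2}}\int_{\pi/3}^{2\pi/3}\int_{1-\Psi}^1j(\rho,\vt)\,\partial_\vt g\;d\rho\,d\vt\,d\omega$$
for a fixed smooth function $j$. Integrate by parts in $\vt$ for each $\omega$. The resulting terms carry a factor $\Psi$ or $\partial_\vt\Psi$, so the integral is bounded by
$$Mh^2\int_{S^{d-2}}\int_{\pi/3}^{2\pi/3}\sup_{1/2\le\rho\le1}|g|\;d\vt\,d\omega\le Mh^2\|g\|_{W^{1,1}(\O)}\le Mh^2\|\nabla g\|_{L^2(\O)}.$$
By Young's inequality the right-hand side of \eqref{upv} is at most $Mh^4$, and \eqref{low} concludes the proof.
\end{proof}

\begin{oss}
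Suppose that, for these data, a term $\lambda\HH^1(\Sigma)$ is added to the cost and $\Sigma$ is required to be connected. By Theorem \ref{rate}, the least cost exceeds $J(D)$ by an amount of order $\lambda^{4/(d+2)}$ as $\lambda\to0$. Every minimizer has length of order $\lambda^{-(d-2)/(d+2)}$.
\end{oss}

\section{Non-existence for an open set of data}\label{sopen}

The instability of Proposition \ref{inst} disappears when $H_2\wedge(H_1+k)$ is convex, that is, when the relaxation in \cite[Section 3]{bcg} requires no convexification. This gives counterexamples which persist when the source is perturbed.

\begin{prop}\label{open}
Let $d\ge3$, let $k,r>0$, and let $\O$ be a ball of radius larger than $2r$. There exist smooth, radial, uniformly convex functions $0\le H_1\le H_2$ of quadratic growth, and a nonempty open subset $\mathcal U$ of $\{f\in C^2(\Ob):\int_\O f=0\}$, with the following property. For every $f\in\mathcal U$, optimal skeletons exist and all of them have $\HH^{d-1}(\Sigma)>0$. In particular \eqref{pb} has no solution.
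\end{prop}

\begin{proof}
Let $\Theta:\R\to[0,2]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $2$ on $[2,\infty)$. Require that $\Theta(z)-1$ have the sign of $z-1$ and vanish to infinite order at $z=1$. Set
$$H_2(\s)=b|\s|^2,\qquad H_1(\s)=b|\s|^2-k\Theta(|\s|).$$
For $b$ large, both $H_1$ and
$$H(\s):=H_2(\s)\wedge(H_1(\s)+k)=b|\s|^2-k\big(\Theta(|\s|)-1\big)_+$$
are smooth, nonnegative and uniformly convex.

Centre $\O$ at the origin. Let $\s_0=g(|x|)x/|x|$ be smooth and compactly supported in $\O\setminus\{0\}$. We choose $g\ge0$ so that $\{g\ge1\}=[r_1,r_2]$, with $r_2-r_1>2r$, with $g>1$ on $(r_1,r_2)$, and with $g'(r_i)\ne0$. The radial field $\nabla H(\s_0)$ is the gradient of a smooth function $u_0$ of zero mean. Put $f_0=-\dive\s_0$.

The map $u\mapsto-\dive\nabla H^*(\nabla u)$ sends the zero-mean functions in $C^{3,1/2}(\Ob)$ with $\partial_nu=0$ to the zero-mean functions in $C^{1,1/2}(\Ob)$. By Schauder theory, its differential at $u_0$ is invertible. So for $f$ close to $f_0$ there is a flux $\s_f=\nabla H^*(\nabla u)\in\Gamma_f$ which is close to $\s_0$ in $C^2(\Ob)$. By strict convexity, it is the only minimizer of $\int_\O H(\s)$ in $\Gamma_f$.

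The set $D_f=\{|\s_f|\ge1\}$ is a small $C^2$ deformation of the shell $\{r_1\le|x|\le r_2\}$, and so it is admissible by \eqref{roll}. For every $C$ we have
$$J(C)\ge\int_\O H(\s_f)\,dx=J(D_f),$$
with equality only if $C=D_f$ a.e. If $\Sigma$ is optimal, then each ball $\Bb_r(y)$, $y\in\Sigma$, meets $\Ob$ only inside the compact set $D_f\subset\O$. Hence it is contained in $D_f$, and $\Sigma^r=D_f$. A ball of radius $r$ inside $D_f$ which contains $x\in\partial D_f$ has centre $x-rn(x)$. As $x$ runs over the outer boundary, these centres form a hypersurface which is $C^1$ close to the sphere of radius $r_2-r$. This hypersurface lies in $\Sigma$, and we conclude by \eqref{finite}.
\end{proof}

\appendix
\section{A geometric inequality for networks}\label{Aa}

The bound $\per(\Sigma^r)\le\frac dr|\Sigma^r|$ of \cite[Appendix A]{bcg} also follows from Kneser's inequality \cite{kn}; see \cite{na} for a recent treatment. It is an equality for a point. We show that the leading constant improves when the number of components is bounded. Let $\alpha_d$ denote the volume of the unit ball of $\R^d$.

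\begin{prop}\label{appen}
Let $d\ge2$, and let $\Sigma\subset\R^d$ be compact with $N<+\infty$ connected components. Then
\be\label{mono}
r\mapsto\frac{|\Sigma^r|-N\alpha_dr^d}{r^{d-1}}\quad\hbox{is nonincreasing on }(0,+\infty).
\ee
For every $r>0$,
\begin{align}
\per(\Sigma^r)&\le\frac{d-1}r\,|\Sigma^r|+N\alpha_dr^{d-1},\label{perim}\\
|\Sigma^r|&\le N\alpha_dr^d+\alpha_{d-1}r^{d-1}\HH^1(\Sigma).\label{tube}
\end{align}
Both are equalities for $N$ segments at mutual distance larger than $2r$.
\end{prop}

Estimate \eqref{tube} is the well-known tube inequality of Hotelling and Naiman, and the proof below uses a first-passage decomposition, as in \cite{js}. For $d=2$, \eqref{mono} follows from the concavity theorem of Sz.-Nagy \cite{szn}. We have not found \eqref{mono} or \eqref{perim} in the literature for $d\ge3$.

\begin{proof}
Suppose first that $\Sigma$ is a union of $N$ Lipschitz curves, and add them one at a time. Let $\gamma:[0,1]\to\R^d$ be one of them, and let $E$ be the union of the preceding ones. We may assume $\gamma(0)=0$.

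Adding the point $0$ increases the volume of the neighbourhood by
$$\alpha_dr^d-|\Bb_r(0)\cap E^r|.$$
For $\lambda\ge1$, the triangle inequality gives $\lambda(\Bb_r(0)\cap E^r)\subset\Bb_{\lambda r}(0)\cap E^{\lambda r}$. So $r^{1-d}|\Bb_r(0)\cap E^r|$ is nondecreasing in $r$.

To add the rest of the curve, consider the Borel set
$$G_r=\big\{(s,\nu)\in(0,1]\times S^{d-1}\ :\ \Bb_r(\gamma(s)+r\nu)\hbox{ misses }E\cup\gamma([0,s))\big\}.$$
For each newly covered point $x$, there is a first time $s$ at which $|x-\gamma(s)|=r$. It follows that $(s,\nu)\mapsto\gamma(s)+r\nu$ is a bijection from $G_r$ onto the set of newly covered points. By the area formula, this set has volume
$$r^{d-1}\int_{G_r}|\nu\cdot\gamma'(s)|\,ds\,d\nu.$$
The balls $\Bb_r(\gamma(s)+r\nu)$ increase with $r$, so the sets $G_r$ decrease. Summing over the curves proves \eqref{mono} in this case.

In general, approximate each component in the Hausdorff distance by polygonal paths. The volumes of the $r$-neighbourhoods converge because $\{\dist(\cdot,\Sigma)=r\}$ is negligible, and \eqref{mono} passes to the limit. By lower semicontinuity of the total variation,
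$$\per(\Sigma^r)\le\liminf_{h\downarrow0}\frac{|\Sigma^{r+h}|-|\Sigma^r|}h.$$
By \eqref{mono}, the right-hand side is at most $dN\alpha_dr^{d-1}+\frac{d-1}r(|\Sigma^r|-N\alpha_dr^d)$. This is \eqref{perim}.

Finally, a connected compact set of finite length is the image of a Lipschitz curve \cite[Chapter 4]{at}, so the computation above applies when $\HH^1(\Sigma)<+\infty$. For almost every $(s,\nu)\in G_r$ we have $\nu\cdot\gamma'(s)\ge0$, and $s$ is the first visit of $\gamma$ to $\gamma(s)$. Since $\int_{S^{d-1}}(\nu\cdot e)_+\,d\nu=\alpha_{d-1}|e|$, the integral over $G_r$ is at most $\alpha_{d-1}\HH^1(\gamma([0,1]))$. This gives \eqref{tube}. The equality case is a direct computation.
\end{proof}

\end{document}
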